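# Stability of the equivalence between divisibility and decrease of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum evolution is divisible exactly when no ancilla-assisted guessing probability ever increases. We determine how stable this equivalence is. If the system has dimension at most $d$ and no guessing probability rises by more than $\beta$ between any two times, then the whole evolution lies within $C_d\,\beta^{1/(12d)}$ of a divisible one in diamond norm, however long it lasts. The order $1/d$ is optimal: for $d\ge3$, no exponent larger than $1/(d-2)$ is possible. Classical evolutions, in contrast, obey a bound with an absolute exponent and a prefactor polynomial in $d$. Without a bound on the dimension, quantum stability fails completely. A Chern class obstruction gives evolutions with arbitrarily small $\beta$ at nearly maximal distance from every evolution generated with a memory of prescribed dimension.

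## I. Introduction

A memoryless model describes an evolving system by a sequence of independent noisy channels. Evolutions that admit such a model are called *divisible*. Their observable signature is that information about the initial state, once lost, does not return. Breuer, Laine, and Piilo [1] proposed this signature as a definition of quantum Markovianity, while Rivas, Huelga, and Plenio [2] proposed divisibility itself. Buscemi and Datta [3] reconciled the two views, with no assumption on the dynamics, by measuring information with the guessing probabilities of arbitrary ensembles of system–ancilla states.

Their theorem is exact, whereas Markovian models of real systems are approximations, and an experiment can only show that revivals of information are small. This raises a basic question. If information never flows back by more than a small amount, is the evolution close to a memoryless one?

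For two times, the answer follows from Jenčová's randomization criterion [4]: some channel approximately carries the earlier states to the later ones. A memoryless model, however, must be a single chain of channels that reproduces all times. Composing approximate propagators gives an error proportional to the number of steps, which says nothing about long or continuous-time evolutions.

We answer the question uniformly in time. Let $\beta$ be the largest revival of a guessing probability, and let $\Delta$ be the distance to the divisible evolutions on the same Hilbert spaces. Our main result is that, in dimension at most $d$,

$$
\beta/2\ \le\ \Delta\ \le\ C_d\,\beta^{1/(12d)},
$$

and that for $d\ge3$ the exponent cannot exceed $1/(d-2)$. The decay of the exponent is a quantum effect, since classical evolutions satisfy $\Delta\le\mathrm{poly}(d)\,\beta^{1/26}$. We also show that, when the dimension is unrestricted, small backflow places no bound on the memory needed to reproduce a quantum evolution, even with an error close to one.

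Section II fixes the definitions, and Section III proves a lemma used in both upper bounds. Sections IV and V treat the classical and quantum cases, and Section VI treats unbounded dimension. Section VII compares the results with earlier work.

## II. Dynamical mappings, backflow, and memory

All Hilbert spaces are finite dimensional, and $\mathsf L(\mathcal H)$ denotes the operators on $\mathcal H$. A channel is a completely positive (CP) trace-preserving map. Composition is written as a product. For maps, $\|\cdot\|$ denotes half the diamond norm, so two channels are at distance at most one.

Let $T$ be a totally ordered set of times with first element $0$. Following [3], a *dynamical mapping* is a family of channels $N_t:\mathsf L(\mathcal H_S)\to\mathsf L(\mathcal H_t)$ with $N_0=\mathrm{id}$. It has *dimension at most $d$* if all these spaces do. We put $m=\dim\mathcal H_S$. The mapping is *divisible* if there are channels $C_{ts}$ with $N_t=C_{ts}N_s$ and $C_{ut}C_{ts}=C_{us}$ for $s<t<u$.

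For an ensemble $\mathcal E=\{p(x);\rho^x\}$ on the system and an arbitrary ancilla, let $P_{\rm guess}(\mathcal E)=\max\sum_xp(x)\operatorname{Tr}[P^x\rho^x]$, where the maximum is over POVMs. Let $\mathcal E_t$ be the image of $\mathcal E$ under $\mathrm{id}\otimes N_t$.

**Definition 1 (Backflow).** The backflow of a dynamical mapping is

$$
\beta=\sup_{s\le t}\ \sup_{\mathcal E}\ \big[P_{\rm guess}(\mathcal E_t)-P_{\rm guess}(\mathcal E_s)\big].
$$

**Definition 2 (Simulation error).** The simulation error with a memory of dimension $\chi$ is

$$
\Delta_\chi=\inf_{(M_t)}\ \sup_t\ \|\operatorname{Tr}_{\mathbb C^\chi}M_t-N_t\|,
$$

where $(M_t)$ ranges over divisible families of channels from $\mathsf L(\mathcal H_S)$ to $\mathsf L(\mathcal H_t\otimes\mathbb C^\chi)$. We write $\Delta=\Delta_1$.

One can always take $M_0$ to be the identity with a blank memory. Clearly $\beta\le2\Delta$, and the theorem of [3] says that $\beta=0$ implies divisibility.

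The families of all $M_t$ and all propagators form a compact product space, and each constraint involves finitely many times. Hence $\Delta_\chi$ is the supremum of its values on finite subsets of $T$. Upper bounds therefore need proof only for finite $T$. Likewise, lower bounds for $T=\mathbb N$ hold, up to any tolerance, after finitely many steps.

For channels with a common input, let $\delta(N,N')=\min_C\|CN-N'\|$, where $C$ ranges over channels. We call $N$ and $N'$ *equivalent* if $\delta$ vanishes in both directions. We use two known results.

**Lemma 1** ([4], Theorem 1)**.** *One has $\delta(N_s,N_t)\le\varepsilon$ if and only if $P_{\rm guess}(\mathcal E_t)\le P_{\rm guess}(\mathcal E_s)+\varepsilon P_{\rm guess}(\mathcal E)$ for all $\mathcal E$. It suffices to test equiprobable ensembles with $(\dim\mathcal H_t)^2$ elements.*

In dimension at most $d$, it follows that

$$
\beta\le\sup_{s\le t}\delta(N_s,N_t)\le d^2\beta. \tag{1}
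$$

The next statement combines the Koashi–Imoto decomposition [5] with the uniqueness of the minimal sufficient form [6].

**Lemma 2.** *Let $M^{(1)},\dots,M^{(p)}$ be equivalent channels. There are a channel $\rho\mapsto\bigoplus_j\rho_j$ into an algebra $\bigoplus_j\mathsf L(\mathcal G_j)$, states $\omega_{ij}$, and isometries $V_i$ such that, for all $\rho$,*

$$
M^{(i)}(\rho)=V_i\Big(\bigoplus_j\rho_j\otimes\omega_{ij}\Big)V_i^\dagger .
$$

Lemma 2 enters our lower bounds as follows. Suppose that $(N_t)_{t\ge1}$ has period $p$ and that $(M_t)$ is a divisible approximation. Along a subsequence of $k$, the tuples $(M_{kp+1},\dots,M_{kp+p})$ converge. The limits $M^{(1)},\dots,M^{(p)}$ satisfy the same error bound. They are equivalent, because $\delta$ is continuous and vanishes from any time to any later time. We call them the *limit channels*.

## III. Quadratic information and repeated compression

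For a state $\sigma$, equip the operators on its support with the inner product

$$
\langle Y,Z\rangle_\sigma=\operatorname{Tr}[Y^\dagger\sigma^{-1/2}Z\sigma^{-1/2}].
$$

By results of Petz [7], a channel $C$ is a contraction from this space to the corresponding space for $\sigma'=C\sigma$. Its adjoint between these spaces is the channel

$$
P(Y)=\sigma^{1/2}\,C^\dagger(\sigma'^{-1/2}Y\sigma'^{-1/2})\,\sigma^{1/2}.
$$

Here $C^\dagger$ is the Heisenberg-picture map, and channels defined on a support are extended arbitrarily. Thus $\Lambda=PC$ fixes $\sigma$ and is self-adjoint with spectrum in $[0,1]$.

Fix an orthonormal Hermitian basis $(a_i)$ of $\mathsf L(\mathcal H_S)$. For maps with outputs on the support of $\sigma$, put $\langle\Theta,\Theta'\rangle_\sigma=\sum_i\langle\Theta a_i,\Theta'a_i\rangle_\sigma$, with norm $|\Theta|_\sigma$. Hölder's inequality gives $\|Y\|_1^2\le\langle Y,Y\rangle_\sigma$. Evaluating $|\Theta|_\sigma$ in the basis of matrix units then gives

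$$
\|\Theta\|\le d\,|\Theta|_\sigma. \tag{2}
$$

The *quadratic information* of a channel $L$ is $F(L)=|L|^2_\sigma$, where $\sigma=L(\mathbb 1/m)$. It lies between $0$ and $F(\mathrm{id})\le d^3$. The *loss* of $C$ on $L$ is

$$
F(L)-F(CL)=\langle L,(1-\Lambda)L\rangle_\sigma. \tag{3}
$$

Our approximations compress the system many times. The next lemma shows that the resulting errors add in squares, as in the quantum union bound [8]. A channel is *reversible* on a set of operators if another channel undoes it there.

**Lemma 3.** *Split a finite set $T$ into consecutive intervals $T_1,\dots,T_J$. Let $L_k$ and $C_k$ be channels with $L_{k+1}=C_kL_k$, and let $A_k$ be a channel with loss at most $\ell_k$ on $L_k$. For $t\in T_k$, let $D_t$ be reversible on the range of $A_k$. Then there is a divisible family $(M_t)$ with*

$$
\|M_t-D_tA_kL_k\|\le d\,(\ell_1+\dots+\ell_J)^{1/2}\qquad(t\in T_k).
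$$

*If the given channels are classical, so is $(M_t)$.*

*Proof.* Let $\sigma_k=L_k(\mathbb 1/m)$, let $P_k$ be the Petz map of $A_k$ at $\sigma_k$, and put $\Lambda_k=P_kA_k$. Define

$$
S_1=L_1,\qquad S_{k+1}=C_k\Lambda_kS_k,\qquad M_t=D_tA_kS_k .
$$

From $M_t$ one recovers $A_kS_k$, and from it every later $M_u$. So the family is divisible. Also $S_k(\mathbb 1/m)=\sigma_k$, and $E_k=L_k-S_k$ satisfies

$$
E_{k+1}=C_k\big(\Lambda_kE_k+(1-\Lambda_k)L_k\big).
$$

Contractivity of $C_k$, and convexity of the square in an eigenbasis of $\Lambda_k$, give

$$
|E_{k+1}|^2_{\sigma_{k+1}}\le\langle E_k,\Lambda_kE_k\rangle_{\sigma_k}+\langle L_k,(1-\Lambda_k)L_k\rangle_{\sigma_k}\le|E_k|^2_{\sigma_k}+\ell_k .
$$

Sum over $k$ and apply (2). ∎

## IV. The classical case

A classical dynamical mapping consists of stochastic matrices $N_t(y|x)$, with $N_0$ the identity matrix. This case provides the benchmark for the quantum one.

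**Proposition 1 (Classical case).** *There is an absolute constant $c$ such that every classical dynamical mapping on alphabets of size at most $d$ satisfies $\Delta\le c\,d^{c}\beta^{1/26}$. The approximating mapping can be chosen classical.*

The proof uses the following estimate. The idea of pairing a cap with its dual comes from polytope approximation [9].

**Lemma 4.** *If $U_0\le\dots\le U_n$ are convex, $1$-Lipschitz functions from $[0,1]$ to $[0,2]$, then $\sum_k\|U_{k+1}-U_k\|_\infty=O(n^{1/3})$.*

*Proof.* Let $U\le V$ be consecutive functions, and let $V-U$ attain its maximum $h>0$ at $u_0$. They have a common supporting slope $s_0\in[-1,1]$ there. After subtracting the supporting line of $U$, we have $U\ge0=U(u_0)$ and $V\ge h$.

Let $w\ge h/4$ be the length of the interval $\{U\le h/2\}$. Then $\int(V-U)\ge hw/2$. By convexity,

$$
V(u)\ge\max\{h,\ h|u-u_0|/(2w)\}.
$$

Hence the Legendre transforms of the original functions satisfy $U^*(s)-V^*(s)\ge h/2$ whenever $|s-s_0|\le h/(4w)$. Therefore

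$$
\int_0^1(V-U)+\int_{-2}^2(U^*-V^*)\ \ge\ \frac{hw}2+\frac{h^2}{4w}\ \ge\ \frac{h^{3/2}}{\sqrt2}.
$$

The left sides telescope to at most $10$. Hölder's inequality completes the proof. ∎

*Proof of Proposition 1.* Write $\lesssim$ for inequality up to a fixed polynomial in $d$. Take $T$ finite and $\beta>0$, and set

$$
\varepsilon=d^2\beta,\qquad\eta=\varepsilon^{1/26},\qquad r=\eta^7,\qquad\gamma=\eta^8 .
$$

Since $\Delta\le1$, we may assume that $\eta$ is below a suitable inverse polynomial in $d$.

For a uniform input, let $\sigma_t$ be the output law, $\pi_t(y)$ the posterior given $y$, and $\nu_t$ the law of that posterior. Let $W$ be the Wasserstein distance for the $\ell_1$ metric. Split $T$ greedily: an interval starting at $s$ ends just before the first $t$ with $W(\nu_s,\nu_t)>\gamma$.

*Counting the intervals.* For $v\in[0,1]^m$ and $u\in[0,1]$, put

$$
U_t(u)=\sum_y\sigma_t(y)\big(v\cdot\pi_t(y)-u\big)_+=\max_{0\le f\le1}\frac1m\sum_{x,y}(v_x-u)N_t(y|x)f(y).
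$$

By (1), $U_t\le U_s+\varepsilon$ for $s<t$. Let $s_0<\dots<s_n$ start consecutive intervals, with $n\varepsilon\le1$. Lemma 4, applied in reverse order to $U_{s_k}+(n-k)\varepsilon$, gives $\sum_k\|U_{s_k}-U_{s_{k+1}}\|_\infty=O(n^{1/3})$.

The Wasserstein distance between the laws of $v\cdot\pi_s$ and $v\cdot\pi_t$ is $\int|U_s'-U_t'|$. This is at most $(4d+2)\|U_s-U_t\|_\infty$, since the difference has at most $2d+1$ linear pieces.

Now choose $v$ uniformly at random, as in slicing arguments for finite mixtures [10]. With probability at least $1/2$, each of the at most $d^2$ differences $z$ between atoms of $\nu_s$ and $\nu_t$ satisfies $|v\cdot z|\ge\|z\|_\infty/(4d^2)$. On that event, $W(\nu_s,\nu_t)$ is at most $4d^3$ times the projected distance. Averaging gives $n\gamma\lesssim n^{1/3}$. The number of intervals is therefore $J\lesssim\eta^{-12}$, well below $1/\varepsilon$.

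*Compressing within an interval.* Let $T_k$ start at $s$. The connected components $\Omega$ of the open $r$-neighborhood of $\operatorname{supp}\nu_s$ have diameter at most $2dr$. For $t\in T_k$, an optimal coupling of $\nu_s$ and $\nu_t$ moves mass at most $\gamma/r=\eta$ out of its component.

Call $\Omega$ heavy if $\nu_s(\Omega)>\eta$. Each heavy component has positive mass throughout $T_k$. Call a letter light at time $t$ unless it has positive probability and its posterior lies in a heavy component. The light letters have total probability at most $(d+1)\eta$.

Choose $t_k\in T_k$ with the fewest light letters. Let $A_k$ merge the letters of each heavy component at time $t_k$ and keep the light letters. Let $D_t$ send a heavy component $\Omega$ to $\sigma_t$ conditioned on $\pi_t\in\Omega$. Let it also send the light letters injectively to light letters of time $t$.

These output distributions have disjoint supports, so $D_t$ is reversible. Since $N_t(y|x)=m\,\sigma_t(y)\pi_t(y)_x$, the bounds on diameters and masses give

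$$
\|D_tA_kN_{t_k}-N_t\|\lesssim r+\eta .
$$

*Joining the intervals.* The propagators in (1) can be chosen classical, by dephasing. Composing them gives an exact chain $(L_k)$ with $\|L_k-N_{t_k}\|\le J\varepsilon$. The posteriors of $L_k$ and $N_{t_k}$ differ by $O(J\varepsilon)$ in mean.

Classically, $F$ is $m^2$ times the mean squared Euclidean norm of the posterior. The loss of $A_k$ on $L_k$ is thus $m^2$ times the variance of the posterior within merged groups, which is $\lesssim r^2+J\varepsilon$. Lemma 3 gives

$$
\Delta\lesssim r+\eta+J\varepsilon+(Jr^2+J^2\varepsilon)^{1/2}\lesssim\eta.\qquad∎
$$

## V. The quantum case

We now state the main result.

**Proposition 2 (Quantum case).**

1. *For every $d$ there is a constant $C_d$ such that every dynamical mapping of dimension at most $d$, on any set of times, satisfies $\Delta\le C_d\,\beta^{1/(12d)}$.*
2. *For $d\ge3$ and $0<\lambda\le1/4$, there is a dynamical mapping on $\mathbb C^d$, with $T=\mathbb N$, such that $\beta\le10(2\lambda)^{d-2}$ and $\Delta\ge\lambda d^{-4}$. Hence the first statement fails for every exponent larger than $1/(d-2)$.*

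In this section, implied constants depend only on $d$.

A *compression* is a channel into an algebra $\mathfrak A=\bigoplus_{j=1}^b\mathsf L(\mathcal G_j)$, where $\mathcal G=\bigoplus_j\mathcal G_j$ has dimension at most $d$. The *complexity* of the algebra, and of the compression, is $2\dim\mathcal G-b$. It lies in $\{1,\dots,2d-1\}$ and decreases when a block is shrunk, removed, or split.

The upper bound rests on the following dichotomy. Its constants do not depend on the smallest eigenvalue of $\sigma$.

**Lemma 5.** *There are $\eta_0\in(0,1)$ and $B\ge1$, depending only on $d$, with the following property. Let $X$ be a channel from $\mathsf L(\mathcal H_S)$ into $\mathfrak A$ such that $\sigma=X(\mathbb 1/m)$ is invertible on $\mathcal G$. Let $C$ be a channel with output dimension at most $d$ and loss $\ell$ on $X$. For $0<\eta\le\eta_0$, at least one of the following holds:*

- *(a) some channel $D$, reversible on $\mathfrak A$, satisfies $\|DX-CX\|\le B\eta$;*
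- *(b) some compression of smaller complexity than $\mathfrak A$ has loss at most $B\ell/\eta^4$ on $X$.*

*Proof.* **Step 1: loss as a commutator form.** We use the resolvent representation of monotone metrics [11]; see [12] for related commutator formulas. For $0<\theta<1$, define

$$
\mathcal J_{\sigma}(Z)=\theta\sigma Z+(1-\theta)Z\sigma .
$$

Put $\rho_i=X(a_i)$ and $Z=Z_{i,\theta}=\mathcal J_\sigma^{-1}(\rho_i)$. For the arcsine measure $d\mu=d\theta/(\pi\sqrt{\theta(1-\theta)})$, one has $\int Z_{i,\theta}\,d\mu=\sigma^{-1/2}\rho_i\sigma^{-1/2}$.

For a CP map $\Theta$ on $\mathsf L(\mathcal G)$ with Kraus operators $K$, define

$$
Q(\Theta)=\sum_{i,K}\int\Big((1-\theta)\big\|[K,Z]\sigma^{1/2}\big\|_2^2+\theta\big\|[K,Z^\dagger]\sigma^{1/2}\big\|_2^2\Big)\,d\mu .
$$

This quantity is nonnegative and linear in $\Theta$. If $\Theta$ is a channel, expanding the squares shows that the integrand, summed over $K$, equals

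$$
\operatorname{Tr}[\rho_iZ]-\Big(2\operatorname{Re}\operatorname{Tr}[\Theta(\rho_i)Z]-\operatorname{Tr}[Z^\dagger\mathcal J_{\Theta\sigma}(Z)]\Big).
$$

By completing the square, the term in parentheses is at most $\operatorname{Tr}[\Theta(\rho_i)\mathcal J_{\Theta\sigma}^{-1}(\Theta\rho_i)]$. Integrating, we obtain for channels

$$
F(X)-F(\Theta X)\le Q(\Theta), \tag{4}
$$

$$
Q(\Theta)=2\langle X,(1-\Theta)X\rangle_\sigma\qquad\text{if }\Theta\sigma=\sigma. \tag{5}
$$

**Step 2: repeating until success.** For a CP map $\Theta$, let $s(\Theta)$ be the least $s$ such that $\Theta^\dagger(\mathbb 1)\le s\mathbb 1$ and $\Theta(\sigma)\le s\sigma$. This quantity is submultiplicative. If $\Psi,\Phi$ are CP and $s(\Psi)\le1$, the Leibniz rule for commutators gives

$$
\sqrt{Q(\Psi\Phi^n)}\le\sqrt{Q(\Psi)\,s(\Phi^n)}+\sum_{k=0}^{n-1}\sqrt{s(\Phi^{n-1-k})\,Q(\Phi)\,s(\Phi^k)} .
$$

Suppose that $s(\Phi^n)$ decays geometrically, with constants depending only on $d$. Squaring and summing over $n$ gives

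$$
Q\Big(\sum_{n\ge0}\Psi\Phi^n\Big)=O\big(Q(\Psi+\Phi)\big). \tag{6}
$$

When $\Psi+\Phi$ is trace preserving, so is the sum in (6). It describes repeating a two-outcome instrument until the outcome $\Psi$ occurs.

Let $\Pi_j$ project onto $\mathcal G_j$, and let $\Pi$ be the pinching onto $\mathfrak A$. Each $Z$ is block diagonal, so $Q(\Pi)=0$. Replace $C$ by $C\Pi$, let $P$ be its Petz map at $\sigma$, and put $\Lambda=PC$. Then $\Lambda=\Pi\Lambda\Pi$. We distinguish cases according to the spectrum of $\Lambda$ on $\mathfrak A$.

**Step 3: all eigenvalues are at least $1-\eta^4$.** We derive approximate Knill–Laflamme conditions [13]. Let $K_{j\alpha}$ be at most $d^2$ Kraus operators for $C$ on block $j$. Let $R_a$ be Kraus operators for $P$, and let $\iota_j$ be the inclusion of $\mathcal G_j$ in $\mathcal G$. Write

$$
R_aK_{j\alpha}=c_{aj\alpha}\iota_j+E_{aj\alpha},
$$

with $E_{aj\alpha}$ Hilbert–Schmidt orthogonal to $\iota_j$.

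The component of $\Lambda$ from block $j$ to itself has trace $(\dim\mathcal G_j)^2\sum_{a,\alpha}|c_{aj\alpha}|^2$, and its eigenvalues are at least $1-\eta^4$. Hence $\sum_{a,\alpha}|c_{aj\alpha}|^2\ge1-\eta^4$. Trace preservation then gives $\sum_{a,\alpha}\|E_{aj\alpha}\|_2^2\le d\eta^4$.

Insert $\sum_aR_a^\dagger R_a=\mathbb 1$ between two Kraus operators of $C$. After a unitary change of Kraus operators in each block, this gives

$$
K_{j\alpha}^\dagger K_{j'\alpha'}=\delta_{jj'}\delta_{\alpha\alpha'}w_{j\alpha}\mathbb 1+O(\eta^2),
$$

where $w_{j\alpha}\ge0$ and $\sum_\alpha w_{j\alpha}=1+O(\eta^4)$.

Discard the operators with $w_{j\alpha}\le\eta$, which changes $C$ by $O(\eta)$. The row formed by the remaining $K_{j\alpha}/\sqrt{w_{j\alpha}}$ has Gram matrix $\mathbb 1+O(\eta)$. For small $\eta_0$, its polar part consists of isometries $V_{j\alpha}$ with mutually orthogonal ranges, and $K_{j\alpha}=\sqrt{w_{j\alpha}}V_{j\alpha}+O(\eta)$.

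Renormalize the weights in each block, and let $D$ have Kraus operators $\sqrt{w_{j\alpha}}V_{j\alpha}$. The operators $V_{j\alpha}^\dagger$ undo $D$ on $\mathfrak A$. Thus (a) holds.

**Step 4: some eigenvalue is below $1-\eta^4$.** Put $\Xi=\Lambda^{\lceil\eta^{-4}\rceil}$. This channel has an eigenvalue at most $1/2$ on $\mathfrak A$. By (3), (5), and $1-x^n\le n(1-x)$,

$$
Q(\Xi^n)=O(\ell/\eta^4)\qquad(1\le n\le d).
$$

The trace of $1-\Xi$ on $\mathfrak A$ is at least $1/2$. So for some $j$, the component $\Phi$ of $\Xi$ from block $j$ to itself has an eigenvalue at most $1-2c$, where $c=1/(4d^2)$. The map $\Phi$ is CP, trace nonincreasing, and positive semidefinite for $\langle\cdot,\cdot\rangle_\sigma$. There are two possibilities.

*If every eigenvalue of $\Phi$ is at most $1-c$, we remove block $j$.* The map $\Phi$ has bounded norm and acts on a space of bounded dimension. Schur's triangular form therefore gives $\|(\Phi^n)^\dagger(\mathbb 1)\|_\infty=O((1-c/2)^n)$. Self-adjointness gives

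$$
\Phi^n(\sigma)=\sigma^{1/2}(\Phi^n)^\dagger(\mathbb 1)\sigma^{1/2},
$$

so $s(\Phi^n)$ obeys the same bound.

Let $\Psi$ be the part of $\Xi$ from block $j$ to the other blocks. Apply $\sum_n\Psi\Phi^n$ on block $j$, and leave the other blocks unchanged. This is a channel whose output avoids block $j$. By (4) and (6), its loss is $O(\ell/\eta^4)$. Thus (b) holds.

*If two eigenvalues of $\Phi$ differ by at least $c$, we split block $j$.* On that block, the map

$$
\widetilde\Phi(Y)=\sigma^{-1/4}\Phi(\sigma^{1/4}Y\sigma^{1/4})\sigma^{-1/4}
$$

is CP, Hilbert–Schmidt self-adjoint, and similar to $\Phi$. Taking real and imaginary parts, we can represent it by at most $2d^2$ Hermitian Kraus operators $H$. The operators $K=\sigma^{1/4}H\sigma^{-1/4}$ are Kraus operators of $\Phi$, hence contractions. So each $H$ has spectrum in $[-1,1]$.

If every $H$ were within $\zeta$ of a scalar, then $\widetilde\Phi$ would be within $O(\zeta)$ of a multiple of the identity. Consequently, some $K$ has a gap between consecutive eigenvalues that is bounded below in terms of $d$.

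Let $e$ be the spectral idempotent of $K$ above this gap. It need not be Hermitian. Newton interpolation of a smooth step function expresses $e$ as a polynomial in $K$ of degree less than $d$, where $K^0=\Pi_j$. The coefficients are $O(1)$, because divided differences are bounded by derivatives.

Let $e_0,\dots,e_b$ be the idempotents $e$, $\Pi_j-e$, and $\Pi_{j'}$ for $j'\ne j$. They sum to $\mathbb 1$, and $b+1\le d$. Put

$$
\overline\Xi=\frac1d\big(\Pi+\Xi+\dots+\Xi^{d-1}\big),\qquad\Psi(Y)=c'\sum_ie_iYe_i^\dagger .
$$

Each $e_i$ is a bounded linear combination of Kraus operators of $\overline\Xi$. By Cauchy–Schwarz, $\Phi'=\overline\Xi-\Psi$ is CP for some $c'>0$ depending only on $d$. Since the $e_i$ sum to $\mathbb 1$, Cauchy–Schwarz also gives

$$
\sum_ie_i^\dagger e_i\ge\mathbb 1/d,\qquad\sum_ie_i\sigma e_i^\dagger\ge\sigma/d .
$$

Hence $s(\Phi')\le1-c'/d$. By (4) and (6), the channel $\sum_n\Psi\Phi'^n$ has loss $O(\ell/\eta^4)$.

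Finally, record which $e_i$ was applied last. This can only reduce the loss. The resulting channel maps into $\bigoplus_i\mathsf L(\operatorname{ran}e_i)$, which acts on a space of the same total dimension and has one more block. Thus (b) holds. ∎

### A. The upper bound

*Proof of Proposition 2(1).* Take $T$ finite and $\beta>0$. Put

$$
\varepsilon=d^2\beta,\qquad\eta=\varepsilon^{1/(12d)},\qquad\tau=\eta^6/(7B).
$$

We may assume $\eta\le\eta_0$. By (1), choose channels $C_{ts}$ with $\|C_{ts}N_s-N_t\|\le\varepsilon$ and $C_{ss}=\mathrm{id}$. We construct the data of Lemma 3, starting from $s_1=0$ and $L_1=\mathrm{id}$.

*Choosing the compression.* Given $L_k$, let $\kappa(\ell)$ be the least complexity of a compression with loss at most $\ell$ on $L_k$. This function is monotone and takes at most $2d-1$ values. So some $\ell_k\in\{\tau,\tau^2,\dots,\tau^{2d-1}\}$ satisfies

$$
\kappa(\ell_k)=\kappa(\ell_k/\tau). \tag{7}
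$$

Let $A_k$ attain $\kappa(\ell_k)$, and put $X_k=A_kL_k$. By minimality, $X_k(\mathbb 1/m)$ is invertible. Let $P_k$ and $\Lambda_k=P_kA_k$ be as in Lemma 3.

*Choosing the interval.* Let $s_{k+1}$ be the first $t>s_k$ at which $C_{ts_k}$ has loss greater than $\ell_k/\eta^2$ on $L_k$. Put $T_k=[s_k,s_{k+1})$ and $L_{k+1}=C_{s_{k+1}s_k}L_k$. If there is no such time, $T_k$ contains all remaining times and $J=k$.

The values $F(L_k)$ decrease within $[0,d^3]$, and $\tau^{2d-1}\le\ell_k\le\tau$. Therefore

$$
\sum_k\ell_k=O(\eta^2),\qquad J=O(\eta^{8-12d}). \tag{8}
$$

By induction, $\|C_{ts_k}L_k-N_t\|\le k\varepsilon$ for $t\in T_k$.

*Applying the dichotomy.* Fix $t\in T_k$ and write $C=C_{ts_k}$. From (3) and $0\le\Lambda_k\le1$,

$$
|L_k-\Lambda_kL_k|_{\sigma_k}^2\le\ell_k,\qquad F(L_k)-F(\Lambda_kL_k)\le2\ell_k .
$$

The quadratic form $\Theta\mapsto|\Theta|^2_{\sigma_k}-|C\Theta|^2_{C\sigma_k}$ lies between $0$ and $|\Theta|^2_{\sigma_k}$. The triangle inequality for its square root gives

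$$
F(X_k)-F(CP_kX_k)\le2\ell_k+\big(\sqrt{\ell_k}/\eta+\sqrt{\ell_k}\big)^2\le6\ell_k/\eta^2 .
$$

Apply Lemma 5 to $X_k$ and $CP_k$. Alternative (b), composed with $A_k$, would give a compression of smaller complexity with loss at most $\ell_k+6B\ell_k/\eta^6\le\ell_k/\tau$ on $L_k$. This contradicts (7).

So (a) provides a channel $D_t$, reversible on the range of $A_k$. Using (2),

$$
\|D_tA_kL_k-N_t\|\le B\eta+d\sqrt{\ell_k}+J\varepsilon .
$$

Lemma 3 and (8) now give $\Delta=O(\eta+\varepsilon\eta^{8-12d})=O(\eta)$. ∎

### B. Optimality of the order $1/d$

In the following example, a bit is written at one end of a weakly coupled chain, while the other end is repeatedly emptied and refilled.

*Proof of Proposition 2(2).* Let

$$
h=\sum_{j<d}\big(|j\rangle\langle j+1|+|j+1\rangle\langle j|\big),\qquad S=\mathbb 1+\lambda h,\qquad\sigma=S/d .
$$

Let $N$ test whether the input is $|1\rangle$, and prepare $|1\rangle\langle1|$ if it is and $\sigma$ otherwise. Let $G$ have Kraus operators $\mathbb 1-|d\rangle\langle d|$ and $|d-1\rangle\langle d|$. For $t\ge1$, let $N_t$ alternate between $N$ and $GN$.

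*The backflow.* By (1), it suffices to bound $\delta(GN,N)$. Let $P$ be the Petz map of $G$ at $\sigma$, so that $PG\sigma=\sigma$. It has a Kraus operator $S^{1/2}S'^{-1/2}$, where

$$
S'=G(S)=\mathbb 1+|d-1\rangle\langle d-1|+\lambda h'
$$

acts on the first $d-1$ sites and $h'$ is the restriction of $h$.

Expand $(S+u)^{-1}|1\rangle$ and $(S'+u)^{-1}|1\rangle$ in powers of $\lambda$. The terms of order $k$ are supported on the first $k+1$ sites, so they agree for $k\le d-3$. Each has norm at most $(2\lambda)^k/(1+u)$. The formula $Y^{-1/2}=\pi^{-1}\int_0^\infty(Y+u)^{-1}u^{-1/2}du$ gives

$$
\big\|S'^{-1/2}|1\rangle-S^{-1/2}|1\rangle\big\|\le4(2\lambda)^{d-2}.
$$

Thus $v=S^{1/2}S'^{-1/2}|1\rangle$ is within $\xi=5(2\lambda)^{d-2}$ of $|1\rangle$. The state $PG(|1\rangle\langle1|)$ equals $|v\rangle\langle v|$ plus a positive operator of trace at most $2\xi$. Hence $\beta\le\|PGN-N\|\le2\xi$.

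*The distance.* Take a divisible approximation with error $\Delta'$, and let $M,M'$ be its limit channels. The range of $M$ contains states within $\Delta'$ of $\sigma$ and of $|1\rangle\langle1|$ in operator norm.

Suppose first that no nontrivial projection commutes with the range of $M$. By Lemma 2, $M'$ is then a unitary conjugate of $M$. But $\sigma\ge\mathbb 1/(2d)$, while $G\sigma$ is singular. So $\Delta'\ge1/(4d)\ge\lambda d^{-4}$.

Otherwise, let $R$ be such a projection. Then

$$
\|[R,h]\|_\infty\le\zeta:=d\Delta'/\lambda,\qquad\|R|1\rangle\|\,\|(\mathbb 1-R)|1\rangle\|\le\Delta' .
$$

Replacing $R$ by $\mathbb 1-R$ if necessary, we have $\|R|1\rangle\|\le\sqrt2\Delta'\le\zeta/2$. The vectors $w_j=R|j\rangle$, with $w_0=0$, satisfy

$$
w_{j+1}=hw_j-w_{j-1}+[R,h]|j\rangle .
$$

In terms of Chebyshev polynomials of the second kind,

$$
w_j=U_{j-1}(h/2)w_1+\sum_{i=1}^{j-1}U_{j-1-i}(h/2)[R,h]|i\rangle .
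$$

Since $\|U_k(h/2)\|_\infty\le k+1$, we get $\|w_j\|\le\zeta j^2/2$. Therefore $1\le\operatorname{Tr}R\le\zeta^2d^5/4$, and again $\Delta'\ge\lambda d^{-4}$. ∎

Taking $\lambda=1/4$ and comparing with Proposition 1 gives an exponential separation.

**Corollary 1.** *For $d\ge3$, a quantum dynamical mapping on $\mathbb C^d$ can have $\beta\le40\cdot2^{-d}$ and $\Delta\ge d^{-4}/4$. For a classical mapping on at most $d$ letters, the same bound on $\beta$ forces $\Delta$ to be exponentially small in $d$.*

## VI. The case of unbounded dimension

One might hope that a large system with small backflow could at least be reproduced with a small memory. This is false.

**Proposition 3 (Unbounded dimension).** *For every $\varepsilon>0$ and every $\chi$, there is a dynamical mapping on a fixed finite-dimensional space, with $T=\mathbb N$, such that $\beta\le\varepsilon$ and $\Delta_\chi\ge1-\varepsilon$.*

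In the example, the environment repeatedly borrows a few particles from a large condensate and returns them.

*Proof.* Take an integer $p\ge\max\{2,3/\varepsilon\}$, put $q=(p\chi)^4$, and let $n$ be large. Choose finitely many unit vectors $\psi_x\in\mathbb C^q$ such that every pure state $\psi^{\otimes(n+p)}$ is within trace distance $1/p$ of some $\psi_x^{\otimes(n+p)}$.

Let $\mathcal H_S$ have basis $\{|x\rangle\}$. By enlarging the family, we can embed in $\mathcal H_S$ the symmetric subspaces of $n+1,\dots,n+p$ copies of $\mathbb C^q$. For $t\ge1$ with $t\equiv i\pmod p$ and $1\le i\le p$, let $N_t$ measure $x$ and prepare $\psi_x^{\otimes(n+i)}$.

Copies can be discarded exactly. Werner's cloner [14] turns $a$ copies into $b>a$ copies with squared overlap $\binom{a+q-1}{q-1}/\binom{b+q-1}{q-1}$. For $n<a<b\le n+p$, this tends to one as $n\to\infty$. By (1), $\beta\le\varepsilon$ for large $n$.

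Now take a divisible approximation with memory $\mathbb C^\chi$ and error $\Delta'$, and apply Lemma 2 to its limit channels $M^{(1)},\dots,M^{(p)}$. Let $f_{ija}$, $a=1,2,\dots$, be eigenvectors of $\omega_{ij}$ in order of decreasing eigenvalue, padded with zero vectors. The $a$-th eigenvalue is at most $1/a$. On $\mathcal G=\bigoplus_j\mathcal G_j$, define the contractions

$$
V_{ia}\Big(\bigoplus_jv_j\Big)=V_i\Big(\bigoplus_jv_j\otimes f_{ija}\Big).
$$

For a unit vector $\psi\in\mathbb C^q$, put

$$
u_{iak}(\psi)=V_{ia}^\dagger\big(\psi^{\otimes(n+i)}\otimes|k\rangle\big),\qquad a\le p\chi,\quad k\le\chi .
$$

For $i<i'$, the inner product $\langle u_{iak}(\psi),u_{i'a'k'}(\psi)\rangle$ is continuous in $\psi$. It is multiplied by $z^{i'-i}$ when $\psi$ is multiplied by a phase $z$. It is therefore a section of the line bundle $\mathcal O(i'-i)$ over $\mathbb{CP}^{q-1}$.

There are $g=\binom p2p^2\chi^4<q$ such sections. The top Chern class of the direct sum of their bundles is $\prod(i'-i)$ times a generator of $H^{2g}(\mathbb{CP}^{q-1};\mathbb Z)\cong\mathbb Z$. This class is nonzero, so the direct sum has no nowhere-vanishing section [15]. Hence all the inner products vanish at some $\psi$.

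Fix this $\psi$, and let $R_i$ project onto the span of the vectors $u_{iak}(\psi)$ over $a$ and $k$. The projections $R_1,\dots,R_p$ are mutually orthogonal.

Choose $\psi_x$ close to $\psi$ as above, and let $\rho=\bigoplus_j\rho_j$ be the state on $\mathcal G$ for the input $|x\rangle$. Let $E_i$ project onto $\psi^{\otimes(n+i)}\otimes\mathbb C^\chi$. The accuracy of the approximation gives

$$
\operatorname{Tr}\big[E_i\,M^{(i)}(|x\rangle\langle x|)\big]\ge1-\Delta'-1/p .
$$

Split this output state according to the index $a$. The part with $a>p\chi$ has operator norm at most $1/(p\chi)$. Since $E_i$ has rank $\chi$, that part contributes at most $1/p$. For $a\le p\chi$ we have $V_{ia}^\dagger E_iV_{ia}\le R_i$, so the remaining part contributes at most $\operatorname{Tr}[R_i\rho]$. Consequently,

$$
1\ge\sum_{i=1}^p\operatorname{Tr}[R_i\rho]\ge p\,(1-\Delta'-2/p),
$$

and $\Delta'\ge1-3/p\ge1-\varepsilon$. ∎

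## VII. Discussion

Proposition 2 makes the equivalence of Buscemi and Datta [3] quantitative. In a fixed dimension, small revivals certify a single memoryless model for the entire evolution, and the optimal exponent is of order $1/d$. Proposition 3 shows that no dimension-independent certificate of this kind exists.

Earlier work on backflow and divisibility mostly concerns exact criteria based on fewer tests, under assumptions such as invertibility [16–18]; see [19] for a recent review. Invertibility does not remove the obstructions found here. Mixing a suitable, arbitrarily small amount of the identity channel into our periodic examples makes every $N_t$ invertible, and changes $\beta$ and $\Delta_\chi$ arbitrarily little.

The closest quantitative result is Jenčová's criterion [4]. Like the quantifier of Nery et al. [20], it compares two times. Distances to sets of Markovian evolutions were proposed as measures in [2,21]. Gerhold and Gülüm [22] studied a related classical problem, the approximation of measures on the line by a sequence increasing in convex order. Kitaev [23] proved a stability theorem for a single almost idempotent channel. Lemma 5 serves a different purpose: the loss of its compression is proportional to the loss on the given states, which allows it to be applied repeatedly.

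Proposition 3 is reminiscent of states that have small conditional mutual information but are far from quantum Markov chains [24]. There the channel to be reversed is a prescribed partial trace, whereas here the approximation may use arbitrary channels and an additional memory. Topological obstructions to stability are familiar from almost commuting unitaries [25].

Our statements concern dynamical mappings, not multi-time statistics under interventions. In continuous time, the approximating family need not be continuous. The quantity $\beta$ is the largest net revival over an interval of any length. It differs from the sum of all revivals used in [1], which can diverge for an arbitrarily small periodic perturbation.

Several quantitative questions remain open. These include the exact exponent between $1/(12d)$ and $1/(d-2)$, the growth of $C_d$, and the number of steps needed for the lower bounds to appear. We also do not know whether classical mappings admit a bound with no dependence on $d$.

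## References

1. H.-P. Breuer, E.-M. Laine, and J. Piilo, Phys. Rev. Lett. **103**, 210401 (2009).
2. Á. Rivas, S. F. Huelga, and M. B. Plenio, Phys. Rev. Lett. **105**, 050403 (2010).
3. F. Buscemi and N. Datta, Phys. Rev. A **93**, 012101 (2016); arXiv:1408.7062.
4. A. Jenčová, *Comparison of quantum channels and statistical experiments*, arXiv:1512.07016.
5. M. Koashi and N. Imoto, Phys. Rev. A **66**, 022318 (2002).
6. Y. Kuramochi, J. Math. Phys. **58**, 062203 (2017).
7. D. Petz, Quart. J. Math. **39**, 97 (1988); Linear Algebra Appl. **244**, 81 (1996).
8. J. Gao, Phys. Rev. A **92**, 052331 (2015).
9. S. Arya, G. D. da Fonseca, and D. M. Mount, *Polytope approximation and the Mahler volume*, Proc. SODA (2012).
10. N. Doss, Y. Wu, P. Yang, and H. H. Zhou, Ann. Statist. **51**, 62 (2023).
11. A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).
12. M. Vernooij and M. Wirth, Commun. Math. Phys. **403**, 381 (2023).
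13. E. Knill and R. Laflamme, Phys. Rev. A **55**, 900 (1997).
14. R. F. Werner, Phys. Rev. A **58**, 1827 (1998).
15. J. W. Milnor and J. D. Stasheff, *Characteristic Classes* (Princeton, 1974), §§9 and 14.
16. D. Chruściński, A. Kossakowski, and Á. Rivas, Phys. Rev. A **83**, 052128 (2011).
17. B. Bylicka, M. Johansson, and A. Acín, arXiv:1603.04288.
18. D. Chruściński, Á. Rivas, and E. Størmer, arXiv:1710.06771.
19. R. Gangwar and U. Sen, arXiv:2603.28277.
20. R. Nery, N. K. Bernardes, D. Cavalcanti, R. Chaves, and C. Duarte, arXiv:2405.19108.
21. S. Das, S. Singha Roy, S. Bhattacharya, and U. Sen, arXiv:1905.06198.
22. S. Gerhold and I. C. Gülüm, arXiv:1512.06640.
23. A. Kitaev, arXiv:2405.02434.
24. B. Ibinson, N. Linden, and A. Winter, Commun. Math. Phys. **277**, 289 (2008); M. Christandl, N. Schuch, and A. Winter, Commun. Math. Phys. **311**, 397 (2012).
25. R. Exel and T. Loring, Proc. Amer. Math. Soc. **106**, 913 (1989).
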